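\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Combining support monotonicity and committee monotonicity in approval-based multi-winner voting rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how proportional an approval-based multi-winner rule can be if it is monotone both in the committee size $k$ and in the support that new voters give to the winners. The standard rules with both properties miss justified representation by a factor polynomial in $k$. We give a resolute, anonymous, polynomial-time rule that has both properties, satisfies proportional justified representation (PJR) up to a factor of $192$, and satisfies extended justified representation (EJR) up to a factor of $O(\log k)$. The rule has \emph{full} support monotonicity: a winning committee still wins after the arrival of a voter who approves only of its members. We prove that no committee monotone rule with this full property satisfies EJR up to a factor of $o(\log k)$, whatever its running time. Without committee monotonicity, we show that support monotonicity is compatible with finding winners in polynomial time and with exact PJR (if ties are allowed) or exact EJR (if the order of the voters may be used).
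\end{abstract}

\section{Introduction}

Many selections made from approval ballots are never quite final. A platform that displays the $k$ most representative comments of a debate keeps receiving votes, and its readers may ask to see more comments. Two requirements are natural in such a setting. Enlarging the committee should not remove any of its members. Neither should the arrival of a voter who asks only for candidates that are already elected.

S\'anchez-Fern\'andez and Fisteus~\cite{SF} study these requirements under the names of committee monotonicity and support monotonicity with population increase (SMWPI). They compare each of them, separately, with the representation axioms, and each turns out to be inexpensive. Proportional Approval Voting (PAV) satisfies strong SMWPI and extended justified representation (EJR). The sequential rule of Phragm\'en is committee monotone, and it satisfies proportional justified representation (PJR) exactly and EJR up to a factor of $2$. However, the only rules in their study that satisfy both requirements are Approval Voting (AV) and Satisfaction Approval Voting (SAV), which are far from proportional.

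In this paper we ask how much proportionality must be given up to obtain the two kinds of monotonicity \emph{at the same time}. We work with a version of SMWPI, which we call full, in which the whole committee must remain winning. Every rule shown in~\cite{SF} to satisfy strong SMWPI satisfies this version too. Our results are the following.

\begin{itemize}
\item \textbf{A constant factor is enough for PJR.} There is a resolute, anonymous, polynomial-time rule that is committee monotone, satisfies full and strong SMWPI, and satisfies PJR up to a factor of $192$ and EJR up to a factor of $O(\log k)$ (Theorems~\ref{th:mon} and~\ref{th:rep}).

\item \textbf{A logarithmic factor is necessary for EJR.} No rule that satisfies committee monotonicity and full SMWPI satisfies EJR up to a factor of $o(\log k)$ (Theorem~\ref{th:lower}). This holds even if the rule may output ties, depend on the order of the voters, and take unlimited time.

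\item \textbf{Without committee monotonicity no factor is needed.} It is asked in~\cite{SF} whether a polynomial-time rule can satisfy strong SMWPI together with PJR or EJR. We give an anonymous and neutral rule for PJR, which has ties and for which one set of winners can be found in polynomial time. We also give a resolute rule for EJR, which is not anonymous (Theorems~\ref{th:pjr} and~\ref{th:ejr}).
\end{itemize}

Thus, under committee monotonicity and full SMWPI, the best possible factor is $\Theta(1)$ for PJR and $\Theta(\log k)$ for EJR. These are statements about orders of growth. Our constants are too large to be informative for small committees, and we do not determine whether exact PJR is attainable under both axioms.

\section{Preliminaries}

An election $\mathcal{E}=(N,C,\mathcal{A},k)$ has voters $N=\{1,\dots,n\}$, a set $C$ of $m$ candidates, a ballot $A_i\subseteq C$ for each voter, and a committee size $k\le m$. We write $N_c=\{i: c\in A_i\}$ and, for $T\subseteq N$, $A(T)=\bigcup_{i\in T}A_i$. A rule $R$ maps each election to a non-empty family $R(\mathcal{E})$ of committees of size $k$. It is \emph{resolute} if this family always has one member. It is \emph{anonymous} if it ignores the order of the voters, and \emph{neutral} if it commutes with renaming the candidates. For non-empty $G\subseteq C$, the election $\mathcal{E}_{\Delta G}$ is obtained by appending a voter $n+1$ with ballot $G$. Finally, $H(t)=1+\frac12+\dots+\frac1t$.

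\begin{definition}[\cite{elkind}]
A rule is \emph{committee monotone} if, for every profile and every $k<m$, each winning committee of size $k$ is contained in a winning committee of size $k+1$, and each winning committee of size $k+1$ contains one of size $k$.
\end{definition}

\begin{definition}[\cite{SF}]
A rule $R$ satisfies \emph{strong SMWPI} if, for every $\mathcal{E}$ and every non-empty $G\subseteq C$: (i) if some committee in $R(\mathcal{E})$ contains $G$, then so does some committee in $R(\mathcal{E}_{\Delta G})$; and (ii) if all the committees in $R(\mathcal{E})$ contain $G$, then so do all those in $R(\mathcal{E}_{\Delta G})$.
\end{definition}

We use the customary multiplicative relaxations of EJR~\cite{aziz} and PJR~\cite{pjr}.

\begin{definition}
Let $\alpha\ge1$. A group $T\subseteq N$ is \emph{$(\alpha,\ell)$-cohesive} if $|T|\ge\alpha\ell n/k$ and $|\bigcap_{i\in T}A_i|\ge\ell$. A committee $W$ provides \emph{$\alpha$-PJR} if $|W\cap A(T)|\ge\ell$ for every integer $\ell\geq1$ and every $(\alpha,\ell)$-cohesive group $T$. It provides \emph{$\alpha$-EJR} if every such group has a voter $i$ with $|W\cap A_i|\ge\ell$. The case $\ell=1$ of either condition is \emph{$\alpha$-JR}. A rule satisfies one of these axioms if all its winning committees provide it.
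\end{definition}

The factor $\alpha$ may depend on $k$, and it is omitted when it equals $1$. The \emph{SAV score} of a candidate is
\[
s(c)=\sum_{i\in N_c}\frac1{|A_i|},\qquad\text{so that}\qquad\sum_{c\in C}s(c)\le n .
\]
SAV elects the $k$ candidates with the highest SAV scores, and AV elects those with the largest $|N_c|$. \emph{Reverse SeqPAV} starts from $W=C$ and repeatedly deletes a candidate $c$ that minimizes $\sum_{i\in N_c}1/|A_i\cap W|$.

\section{Full support monotonicity}

The proofs in~\cite{SF} that counting rules (among them AV, SAV, PAV and Chamberlin--Courant) and Minimax Approval Voting satisfy strong SMWPI show something more: the original committee continues to win. We isolate this property.

\begin{definition}
A rule $R$ satisfies \emph{full SMWPI} if $W\in R(\mathcal{E})$ and $\emptyset\neq G\subseteq W$ imply $W\in R(\mathcal{E}_{\Delta G})$.
\end{definition}

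A voter who already has everything that she asks for thus gives no reason to change the committee. Full SMWPI implies part (i) of strong SMWPI, and for resolute rules it implies both parts.

Apart from AV and SAV, the one standard rule that combines committee monotonicity with strong SMWPI is Reverse SeqPAV~\cite{LS}. The next example shows how far these three rules are from being proportional.

\begin{example}\label{ex:known}
If two voters approve of the same $k$ candidates and a third voter approves of a different one, then AV fails $(k/3)$-JR for $k\geq3$.

Now let $k=t^2$ with $t\ge5$. Each of $t$ voters approves of a common candidate $d$ and of $t$ candidates of her own. Each of these $t^2$ candidates has one more supporter, who approves of nothing else. There are $k$ further candidates, each of which is the only choice of three voters. Then $n\le5k$, and $s(d)<1$ is the lowest score. SAV elects the last $k$ candidates. So does Reverse SeqPAV, which deletes $d$ first and afterwards values each of the $t^2$ candidates at no more than $2$. The first $t$ voters are unrepresented, and hence both rules fail $(\sqrt k/5)$-JR.
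\end{example}

Table~\ref{tab} compares the existing rules with the one that we introduce next.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|l|l|}\hline
\textbf{Rule}&\textbf{Com. Mon.}&\textbf{Full SMWPI}&\textbf{PJR factor}&\textbf{EJR factor}\\\hline
PAV&No&Yes&$1$&$1$\\\hline
seq-Phragm\'en&Yes&No&$1$&$\le2$\\\hline
AV&Yes&Yes&$\Omega(k)$&$\Omega(k)$\\\hline
SAV, Reverse SeqPAV&Yes&Yes&$\Omega(\sqrt k)$&$\Omega(\sqrt k)$\\\hline
Guarded SAV&Yes&Yes&$\le192$&$\le384H(k)$\\\hline
\end{tabular}
\caption{Monotonicity and representation. For the first two rows see~\cite{SF,aziz,brill}; the factor $2$ follows from the bound $(\ell-1)/2$ on the proportionality degree in~\cite{skowron}. The next two rows follow from Example~\ref{ex:known}, and the last one from Theorems~\ref{th:mon} and~\ref{th:rep}.}\label{tab}
\end{table}

\section{A monotone rule that is approximately proportional}

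Our rule, \emph{Guarded SAV}, eliminates the candidates one at a time. In each round it protects at most half of those that remain, and it eliminates the unprotected candidate with the lowest SAV score. To decide whom to protect it may read a ballot only after one of the candidates on it has been eliminated. We then call the ballot, and its voter, \emph{open}. This restriction will give full SMWPI.

The restriction creates two difficulties. First, the rule cannot use $n$, and so it does not know the quota $n/k$. It therefore maintains one list of protected candidates for each of a range of prices. Second, it must eliminate a candidate before it has read the ballots of all her supporters. Here the low SAV score helps: such supporters are either few or have long ballots, and so a random sample of the remaining candidates would serve them well. A potential function takes the place of this sample.

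\subsection{Definition of the rule}

Fix an order of $C$, which is used to break all ties. The rule maintains the set $W$ of remaining candidates, initially $C$, and the highest score $h$ of an eliminated candidate, initially $0$. The voters that are opened by the same elimination form a \emph{batch}.

The \emph{prices} are the numbers $2^j/m$ for $j=0,1,2,\dots$. They are all \emph{live} at the start, and they may later be \emph{retired} for good. Each live price $q$ has a list $B_q\subseteq W$, initially empty. Each voter has a separate account for each price, which receives one unit of money when she is opened.

For a live price $q$ put $\rho=h/q$; the rule will ensure that $\rho\le1/3$. Let $Y_q$ be the random set that contains $B_q$ and contains each member of $W\setminus B_q$ independently with probability $\rho$. A batch $F$ is \emph{$q$-large} if $|F|>2q$. Its \emph{slack} is
\[
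\sigma_q(F)=1-\frac1{2q}\sum_{i\in F}\mathbb{E}\left[\frac1{1+|A_i\cap Y_q|}\right].
\]
Let $\Pi_q$ be the product of the slacks of the $q$-large batches, an empty product being $1$. The set $Y_q$ serves only to define this number, and the rule is deterministic.

For $r=m,m-1,\dots,2$, round $r$ starts with $|W|=r$ and has four steps.

\begin{enumerate}
\item For each live price $q$, while some $c\in W\setminus B_q$ meets one of the following conditions, add the first such $c$ to $B_q$. The \emph{type} of the addition is the first condition met.
\begin{enumerate}
\item The open supporters of $c$ hold at least $q$ in total in their accounts for $q$. In this case they pay exactly $q$, emptying their accounts one after another in the lexicographic order of their ballots.
\item $\displaystyle\sum_{i\in N_c,\ i\text{ open}}\frac1{1+|A_i\cap B_q|}\ge4q\,H(|B_q|+1)$.
\item Adding $c$ to $B_q$ would at least double $\Pi_q$.
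\end{enumerate}
\item While the union of the lists of the live prices has more than $r/2$ members, retire the smallest live price. The members of the union that is left are \emph{protected}.
\item Remove from $W$ the unprotected candidate $d$ with the lowest score $s(d)$.
\item Set $h=\max\{h,s(d)\}$ and retire all the prices below $3h$. Open the voters in $N_d$ that are not yet open; they form the batch $F_d$.
\end{enumerate}

The winning committee $W_k$ is the set $W$ at the moment when it has $k$ members. If $q>n$, then conditions (a) and (b) never hold and no batch is $q$-large, so $B_q$ stays empty. In particular, step~2 terminates.

\subsection{Monotonicity}

\begin{theorem}\label{th:mon}
Guarded SAV is resolute, anonymous and computable in polynomial time. It satisfies committee monotonicity, full SMWPI and strong SMWPI.
\end{theorem}

\begin{proof}
The rule is resolute and $W_k\subset W_{k+1}$. Voters with equal ballots are opened together, and only the sum of their accounts matters, so the rule is anonymous. Only the $O(\log(nm))$ prices up to $n$ need to be simulated, and each list receives at most $m$ additions. Slacks are sums of expectations over binomial distributions with a rational parameter of polynomial length. Hence the rule can be computed exactly in polynomial time.

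Let $\emptyset\ne G\subseteq W_k$. We show by induction that rounds $m,\dots,k+1$ are identical in $\mathcal{E}$ and $\mathcal{E}_{\Delta G}$, and that the new voter is not opened in them. Steps~1 and~2 depend only on the earlier rounds and on the open ballots, so the same candidates are protected. The candidate $d$ eliminated in $\mathcal{E}$ is not in $G$. Her score is therefore unchanged, while no other score has decreased, and she is also eliminated in $\mathcal{E}_{\Delta G}$. Step~4 then gives the same $h$ and the same batch. This proves full SMWPI, and strong SMWPI follows because the rule is resolute.
\end{proof}

\subsection{Representation}

We first control the potential, and then the length of the lists.

\begin{lemma}\label{lem:pot}
As long as $q$ is live, all the $q$-large batches have slack in $(0,1]$. Moreover:
\begin{enumerate}
\item[(i)] adding a candidate to $B_q$ or raising $h$ does not decrease $\Pi_q$;
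\item[(ii)] step~3 multiplies $\Pi_q$ by at least $2^{-3\rho}$;
\item[(iii)] a new $q$-large batch has slack at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Slacks are never greater than $1$. We prove their positivity, together with the three claims, by induction over the operations of the rule. The operations in (i) enlarge $Y_q$ stochastically, so they do not decrease any slack.

For (ii), note that $d\notin B_q$. Let $\sigma$ be the slack of a $q$-large batch before step~3. Let $\sigma^+$ be the value it would take if $d$ were added to $B_q$, and let $\sigma^-$ be its value after $d$ is removed. Conditioning on whether $d\in Y_q$ gives $\sigma=\rho\sigma^++(1-\rho)\sigma^-$. Writing $\sigma^+=(1+y)\sigma$ with $y\ge0$, we obtain
\[
\sigma^-=\Bigl(1-\frac{\rho}{1-\rho}\,y\Bigr)\sigma .
\]
Since $d$ did not meet condition (c), the product of the numbers $1+y$ over all the $q$-large batches is less than $2$. Hence the sum of the numbers $y$ is less than $1$. As $\rho\le1/3$, every $\sigma^-$ is positive, and $\Pi_q$ is multiplied by at least
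\[
1-\frac{\rho}{1-\rho}\ \ge\ 1-\frac{3\rho}2\ \ge\ 2^{-3\rho}.
\]
The last step uses $1-x\ge4^{-x}$ for $0\le x\le1/2$.

For (iii), let $i\in F_d$. The ballot $A_i$ was not open before, so all the $|A_i|-1$ candidates in $A_i\setminus\{d\}$ are still in $W$. Each of them lies in $Y_q$ independently with probability at least $\rho=h/q$, where $h\ge s(d)>0$. For a binomial variable $X$ with parameters $a-1$ and $\rho$ we have $\mathbb{E}[1/(1+X)]=(1-(1-\rho)^a)/(a\rho)\le1/(a\rho)$. Therefore
\[
\sum_{i\in F_d}\mathbb{E}\left[\frac1{1+|A_i\cap Y_q|}\right]\le\sum_{i\in F_d}\frac1{\rho|A_i|}\le\frac{s(d)}\rho\le q .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:size}
Throughout round $r$ we have $h\le2n/r$. As long as $q$ is live, $|B_q|\le8n/q$.
\end{lemma}

\begin{proof}
Let $s_1\ge\dots\ge s_m$ be the sorted scores. In round $r$ at least $\lceil r/2\rceil$ candidates are unprotected, so the eliminated one has score at most $s_{\lceil r/2\rceil}$. The corresponding bounds for the earlier rounds are no larger. Thus $h\le s_{\lceil r/2\rceil}\le2n/r$ throughout round $r$.

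There are at most $n/q$ additions of type (a), because each of them costs $q$.

Suppose that there have been $t\ge1$ additions of type (b). For the $j$-th of them, the sum in condition (b) is at least $4qH(j)$. The $a$-th contribution of a voter to these sums is at most $1/a$, so she contributes at most $H(t)$ in total. Since $H(j)\ge jH(t)/t$ for $j\le t$,
\[
nH(t)\ge4q\sum_{j=1}^tH(j)\ge2q\,t\,H(t),
\]
and $t\le n/(2q)$.

Finally, consider type (c). Batches are disjoint, so at most $n/(2q)$ of them are $q$-large. The sum of the values of $\rho$ in all the executions of step~3 is at most $\sum_{r\le m}s_{\lceil r/2\rceil}/q\le2n/q$. The potential starts at $1$ and never exceeds $1$. By Lemma~\ref{lem:pot}, after $t$ additions of type (c) we have
\[
1\ge\Pi_q\ge2^{\,t-n/(2q)-6n/q}.
\]
Adding up the three types gives $|B_q|\le(1+\frac12+\frac12+6)\,n/q=8n/q$.
\end{proof}

\begin{theorem}\label{th:rep}
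Guarded SAV satisfies $192$-PJR and $384H(k)$-EJR. More precisely, for every $d\notin W_k$ and every $T\subseteq N_d$,
\begin{align}
|T|&<192\,\frac nk\,\bigl(1+|W_k\cap A(T)|\bigr),\label{eq:pjr}\\
\sum_{i\in N_d}\frac1{1+|A_i\cap W_k|}&<384\,H(k)\,\frac nk .\label{eq:ejr}
\end{align}
\end{theorem}

\begin{proof}
We may assume that $k<m$. Choose the price $q$ with $32n/k\le q<64n/k$. We claim that $q$ is still live at the end of round $k+1$. It is not retired in step~4 of a round $r>k$, because $3h\le6n/r<q$. It is not retired in step~2 either: when $q$ is the smallest live price, Lemma~\ref{lem:size} bounds the union of the lists by
\[
\frac{8n}q\Bigl(1+\frac12+\frac14+\cdots\Bigr)=\frac{16n}q\le\frac k2<\frac r2 .
\]
Consequently $B_q\subseteq W_k$ at all times up to the end of round $k+1$. Also $|B_q|\le k/4$, and so $|B_q|+1\le k$.

Split $N_d$ into the batch $F_d$ and the set $O$ of voters who were open before $d$ was eliminated. We have
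\begin{equation}\label{eq:batch}
\sum_{i\in F_d}\frac1{1+|A_i\cap W_k|}\le2q .
\end{equation}
This is trivial if $|F_d|\le2q$. Otherwise it follows from Lemma~\ref{lem:pot}, because at the end of round $k+1$ the slack of $F_d$ is positive and $Y_q\subseteq W_k$.

Let $u=|W_k\cap A(T)|$. Each voter in $T$ approves of at most $u$ winners, so~\eqref{eq:batch} gives $|T\cap F_d|\le2q(1+u)$. Just before her elimination $d$ did not meet condition (a), so the voters in $T\cap O$ held less than $q$. They had paid only for candidates in $B_q\cap A(T)$, and hence had spent at most $qu$. Thus $|T\cap O|<q(1+u)$ and $|T|<3q(1+u)$, which implies~\eqref{eq:pjr}.

Candidate $d$ did not meet condition (b) either. The voters in $O$ therefore contribute less than $4qH(k)$ to the left side of~\eqref{eq:ejr}. With~\eqref{eq:batch}, the total is less than $6qH(k)$, which implies~\eqref{eq:ejr}.

Finally, let $T$ be a group with $\ell$ common candidates, in which every voter approves of fewer than $\ell$ winners. Some common candidate $d$ is not elected, and~\eqref{eq:ejr} gives $|T|<384H(k)\,\ell n/k$. If moreover $|W_k\cap A(T)|<\ell$, then~\eqref{eq:pjr} gives $|T|<192\,\ell n/k$.
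\end{proof}

The fixed order of $C$ makes the rule non-neutral. If neutrality is preferred to resoluteness, one can output the committees obtained from all the orders. Since Theorems~\ref{th:mon} and~\ref{th:rep} hold for each order, the resulting rule keeps the three monotonicity axioms and both representation bounds.

\section{Compatibility with extended justified representation}

We now show that the logarithm in Theorem~\ref{th:rep} cannot be avoided.

\begin{theorem}\label{th:lower}
Let $R$ satisfy committee monotonicity, full SMWPI and $\alpha(k)$-EJR, where $\alpha(k)\le\sqrt k$ for all sufficiently large $k$. Then
\[
\alpha(k)\ge\frac{\log_2k}{300}
\]
for all sufficiently large $k$. In particular, no rule satisfies committee monotonicity, full SMWPI and $o(\log k)$-EJR.
\end{theorem}

The two axioms let us alternate two moves on a winning committee, which we call the \emph{pool}. We can add voters who approve only of members of the pool, and we can make the rule shrink the pool. We use them to make the rule discard almost all the candidates that could serve a part of the electorate, and only then decide which voters in that part depend on these candidates. The same is done at $\Theta(\log k)$ nested scales. The number of candidates in the construction is finite, but very large in terms of $k$.

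\begin{proof}
Let $k$ be large and put $L=\lfloor(\log_2k)/3\rfloor$. For $1\le j\le L$ define
\[
\ell_j=2^j,\qquad p_j=2^{-j-1},\qquad M_j=8\cdot4^j .
\]
We may assume that $L\ge68$ and $M_L\le k/L$. Let $M$ be the smallest multiple of $M_L$ that exceeds $64k/L$, so that $M\le65k/L$.

We describe voters by positive weights. All the weights will be rational and fixed before the rule is consulted, so a common multiplier turns them into numbers of voters. We write $w(T)$ for the weight of a set $T$ of voters, and $n$ for the total weight.

\medskip\noindent\textbf{Voters.}
Take a forest of $M/M_L$ complete $4$-ary trees, with the leaves at level $1$ and the roots at level $L$. It has at most $M/24$ nodes. Order the nodes in post-order, one tree after another; ``earlier'' and ``later'' refer to this order. Each node $v$ has a finite alphabet $X_v$, whose size is chosen below.

A \emph{label} at a node $v$ of level $j$ is a function $y:X_v\to\{1,\dots,2^{j+1}\}$. It \emph{accepts} the symbol $x$ if $y(x)=1$. A uniformly random label accepts each symbol with probability $p_j$, independently for different symbols. A \emph{row} of $v$ consists of one label at each proper ancestor of $v$; a root has a single, empty, row. Let $D_v$ be the number of rows of $v$.

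For each leaf there is one type of \emph{regular} voter for each choice of labels at the leaf and at all its ancestors. The types of a leaf have equal weights, which add up to $M_1$. A regular voter is \emph{under} each node on the path from her leaf to its root, and she has a label and a row at each such node. The weight under a node of level $j$ is $M_j$.

Let $\varphi$ map rows of $v$ to symbols of $X_v$. A voter under $v$ \emph{matches} $\varphi$ if her label at $v$ accepts the symbol that $\varphi$ assigns to her row. We will use the following fact several times.
\begin{itemize}
\item[($*$)] Among the voters with a given leaf under $v$ and a given row of $v$, the label at $v$ is uniformly distributed. Hence a fraction $p_j$ of them match $\varphi$, where $j$ is the level of $v$.
\end{itemize}

\medskip\noindent\textbf{Candidates.}
A \emph{guess} $g$ at a node $v$ of level $j$ consists of the following functions.
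\begin{itemize}
\item A function $g_v$ from all the rows of $v$ to $X_v$.
\item For each proper descendant $u$ of $v$, a function $g_u$ to $X_u$, defined on those rows of $u$ whose voters match $g_v$.
\end{itemize}
The second item makes sense because a row of $u$ determines both the label and the row at $v$. The domain of $g_u$ has exactly $p_jD_u$ rows.

A voter under $v$ \emph{fits} $g$ if she matches $g_v$ and does not match $g_u$ for any proper descendant $u$ of $v$ on her path. The set $C$ has $\ell_j$ candidates for each guess at each node of level $j$.

\medskip\noindent\textbf{The process.}
The pool is initially $C$. We process the nodes in order. Each node $u$ has a positive integer $z_u$, chosen below, and we put $K_u=(kz_u)^2$. If $u$ has level $j$, we do the following.
\begin{enumerate}
\item If $u$ is a leaf, add its regular voters. Each of them approves of the candidates whose guess she fits and that have not been \emph{refuted} so far. Voters whose ballot would be empty are omitted.
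\item Let $Z_u$ be the set of unrefuted candidates at nodes later than $u$. For each $c\in Z_u$, add voters of total weight $1/z_u$ with ballot $\{c\}$.
\item If the pool has more than $K_u$ members, replace it by a winning committee of size $K_u$ contained in it.
\item Choose a function $f_u$ from the rows of $u$ to $X_u$ such that, for every candidate at $u$ that is in the pool, her function $g_u$ agrees with $f_u$ on at most $p_jD_u$ rows. Declare refuted each candidate at a proper ancestor of $u$ whose function $g_u$ differs from $f_u$ somewhere on its domain.
\end{enumerate}

\medskip\noindent\textbf{Choice of the parameters.}
We fix the alphabets in reverse order, so that $|Z_u|\le z_u$ and step~4 is always possible. Consider $u$, of level $j$, and suppose that the alphabets of the later nodes are fixed. This determines $D_u$ and the number of rows of each later node.

Take a guess at a later node $v$ that is unrefuted at step~2 of $u$. Its functions at nodes earlier than $u$ are restrictions of the functions $f$ already chosen, to domains determined by $g_v$. So the guess is determined by its functions at nodes later than $u$, together with $g_u$ if $v$ is an ancestor of $u$. In the latter case the domain of $g_u$ has at most $p_{j+1}D_u=p_jD_u/2$ rows. Hence there is a number $\Gamma_u\ge1$, depending only on the forest and on the later alphabets, such that
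\[
|Z_u|\le z_u:=\bigl\lceil\Gamma_u|X_u|^{p_jD_u/2}\bigr\rceil .
\]
In particular $K_u\le4k^2\Gamma_u^2|X_u|^{p_jD_u}$.

A uniformly random $f_u$ agrees with a given function on more than $p_jD_u$ rows with probability at most $2^{D_u}|X_u|^{-\lfloor p_jD_u\rfloor-1}$. At step~4 the pool has at most $K_u$ members. By the union bound, the probability that $f_u$ is unsuitable is at most
\[
4k^2\,\Gamma_u^2\,2^{D_u}\,|X_u|^{\,p_jD_u-\lfloor p_jD_u\rfloor-1}.
\]
The exponent of $|X_u|$ is negative. We choose $|X_u|\ge k$ so large that this bound is less than $1$.

Step~2 adds weight at most $1$ for each node. Therefore, at all times,
\begin{equation}\label{eq:n}
n\le M+\frac M{24}<\frac{68k}L\le k .
\end{equation}

\medskip\noindent\textbf{The pool remains winning.}
We claim that the pool is always a winning committee of its size, and that when we start processing $u$ it contains all the unrefuted candidates at $u$ and at later nodes. Both claims are true when the first voter arrives, as $C$ is the only committee of size $|C|$.

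The ballots added in steps~1 and~2 are then contained in the pool, which remains winning by full SMWPI. Committee monotonicity supplies the smaller committee in step~3. Since $K_u\geq k$ is large, \eqref{eq:n} gives
\[
\alpha(K_u)\,\frac n{K_u}\le kz_u\cdot\frac k{(kz_u)^2}=\frac1{z_u}.
\]
Thus the voters with ballot $\{c\}$ form an $(\alpha(K_u),1)$-cohesive group, and every $c\in Z_u$ stays in the pool. This proves the claim.

The last pool has at least $k$ members, because $|C|\ge k$ and $K_u\ge k$. By committee monotonicity it contains a committee $W$ of size $k$ that wins in the final profile. Note that $W$ is contained in every pool. We suppose that $\alpha(k)\le L/68$, so that $\alpha(k)n/k\le1$ by~\eqref{eq:n}, and we derive a contradiction.

\medskip\noindent\textbf{What EJR demands.}
For a node $v$ of level $j$, let $\Lambda_v$ be the set of voters under $v$ who match $f_v$ but do not match $f_u$ for any proper descendant $u$ of $v$ on their path. By~($*$),
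\[
w(\Lambda_v)=M_jp_j\prod_{i<j}(1-p_i)\ge\frac{M_jp_j}2=2\ell_j .
\]
The guess at $v$ formed by $f_v$ and the restrictions of the functions $f_u$ is never refuted, and all the voters in $\Lambda_v$ fit it. So they have $\ell_j$ candidates in common.

By $\alpha(k)$-EJR, those among them who approve of fewer than $\ell_j$ members of $W$ have weight less than $\ell_j$. The others have weight at least $\ell_j$, and hence
\[
\sum_{c\in W}w(N_c\cap\Lambda_v)\ge\ell_j^2=\frac{M_j}8 .
\]
There are $M/M_j$ nodes at level $j$, so
\begin{equation}\label{eq:demand}
\sum_{c\in W}\sum_vw(N_c\cap\Lambda_v)\ge\frac{LM}8>8k .
\end{equation}

\medskip\noindent\textbf{What one winner supplies.}
Let $c\in W$ have guess $g$ at a node $v$ of level $j$. Her regular supporters are under $v$ and match $g_v$. Thus $N_c$ meets $\Lambda_u$ only in the following three cases.

\emph{Case $u=v$.} The voters in $N_c\cap\Lambda_v$ match both $g_v$ and $f_v$. By step~4 these functions agree on at most a fraction $p_j$ of the rows, and in such a row a fraction $p_j$ of the weight matches both. In any other row two different symbols must be accepted, and the fraction is $p_j^2$. The total weight is at most $2p_j^2M_j=4$.

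\emph{Case $u$ is a proper ancestor of $v$, of level $i>j$.} By~($*$), the voters under $v$ who match both $f_u$ and $g_v$ have weight $M_jp_ip_j$. Summing over $i>j$ gives less than $M_jp_j^2=2$.

\emph{Case $u$ is a proper descendant of $v$, of level $i<j$.} A voter in $N_c\cap\Lambda_u$ matches $f_u$ and does not match $g_u$. So these functions differ at her row, and $c$ is refuted by the end of the processing of $u$. Then $c$ has no supporters under any later node of level $i$. Hence at most one node $u$ of each level contributes. By~($*$), its contribution is at most $M_ip_ip_j=2^{i-j+1}$. Summing over $i<j$ gives less than $2$.

Altogether $\sum_uw(N_c\cap\Lambda_u)\le8$ for each of the $k$ winners, which contradicts~\eqref{eq:demand}. Therefore $\alpha(k)>L/68$, and this is at least $(\log_2k)/300$ for large $k$.
\end{proof}

\section{Exact representation without committee monotonicity}

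If committee monotonicity is dropped, PAV satisfies EJR and both versions of SMWPI, but it is NP-hard to compute. We give two ways to avoid this hardness. The first one repairs seq-Phragm\'en, which fails strong SMWPI, by adding tied committees.

A set of candidates is \emph{$q$-affordable} if the voters, who have one unit of money each and pay only for candidates that they approve of, can pay $q$ for each of its members. For $k<m$, let $\theta(\mathcal{E})$ be the largest $q$ for which some set of $k+1$ candidates is $q$-affordable. Define
\[
\pi(W)=\max_{c\notin W,\ T\subseteq N_c}\frac{|T|}{1+|W\cap A(T)|},
\qquad
R^*(\mathcal{E})=\{W:\ |W|=k,\ \pi(W)\le\theta(\mathcal{E})\}.
\]
For $k=m$ the rule $R^*$ outputs $C$.

\begin{lemma}\label{lem:ext}
If $k<m$ and $S$ is $q$-affordable for some $q>\theta(\mathcal{E})$, then $S$ is contained in a committee in $R^*(\mathcal{E})$.
\end{lemma}

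\begin{proof}
Lowering $q$ preserves affordability, and $\pi$ takes finitely many values. So we may assume that none of them lies strictly between $\theta(\mathcal{E})$ and $q$. Pay for $S$, and keep buying at price $q$ any candidate whose supporters still hold $q$. The resulting set $S'$ has at most $k$ members, because $q>\theta(\mathcal{E})$. For $c\notin S'$ and $T\subseteq N_c$, the voters in $T$ hold less than $q$ and have spent at most $q|S'\cap A(T)|$. Hence every committee $W\supseteq S'$ has $\pi(W)<q$, and so $\pi(W)\le\theta(\mathcal{E})$.
\end{proof}

\begin{theorem}\label{th:pjr}
The rule $R^*$ is anonymous and neutral, and it satisfies PJR, full SMWPI and strong SMWPI. Every committee output by seq-Phragm\'en belongs to $R^*(\mathcal{E})$, so one winning committee can be found in polynomial time.
\end{theorem}

\begin{proof}
Assume that $k<m$. Anonymity and neutrality are clear. A violation of PJR by $W$ gives $\pi(W)\ge n/k$, whereas $\theta(\mathcal{E})\le n/(k+1)$.

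Appending a voter with ballot $G$ decreases neither $\theta$ nor any value of $\pi$, and it leaves $\pi(W)$ unchanged if $G\subseteq W$. This proves full SMWPI and part (i) of strong SMWPI.

For part (ii), suppose that all the committees in $R^*(\mathcal{E})$ contain $G$. It is enough to show that $\theta$ does not increase, for then $R^*(\mathcal{E}_{\Delta G})\subseteq R^*(\mathcal{E})$. Otherwise, some set $U$ of $k+1$ candidates is $q$-affordable in $\mathcal{E}_{\Delta G}$ with $q>\theta(\mathcal{E})$. The new voter pays only for members of $G$, so $U\setminus G$ is $q$-affordable in $\mathcal{E}$. By Lemma~\ref{lem:ext}, some committee in $R^*(\mathcal{E})$ contains $U\setminus G$. It also contains $G$, and hence it contains $U$, which is impossible.

Finally, let $W$ be output by seq-Phragm\'en. If no candidate outside $W$ has a supporter, then $\pi(W)=0$. Otherwise let $x_i$ be the voter loads after $k$ iterations. The next iteration selects a candidate who attains
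\[
t=\min_{c\notin W,\ N_c\neq\emptyset}\frac{1+\sum_{i\in N_c}x_i}{|N_c|}.
\]
These minimum values do not decrease from one iteration to the next~\cite{brill}, so no load exceeds $t$ after $k+1$ iterations. Dividing the loads by $t$ shows that the $k+1$ selected candidates are $(1/t)$-affordable. Thus $1/t\le\theta(\mathcal{E})$.

For $c\notin W$ and $T\subseteq N_c$ we have $\sum_{i\in T}(t-x_i)\le\sum_{i\in N_c}(t-x_i)\le1$ and $\sum_{i\in T}x_i\le|W\cap A(T)|$. Hence $\pi(W)\le1/t\le\theta(\mathcal{E})$.
\end{proof}

The second way uses the order of the voters. A committee $W$ provides \emph{EJR+} if, for every $c\notin W$ and every $\ell\geq1$, fewer than $\ell n/k$ supporters of $c$ approve of fewer than $\ell$ winners. Brill and Peters~\cite{BP} prove that EJR+ implies EJR, and that committees providing it can be both found and verified in polynomial time.

\begin{theorem}\label{th:ejr}
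There is a resolute polynomial-time rule, which is not required to be anonymous, that satisfies EJR, full SMWPI and strong SMWPI.
\end{theorem}

\begin{proof}
Read the ballots in order, keeping a committee that provides EJR+ for the ballots read so far. After each ballot, keep the current committee if it still provides EJR+, and compute a new one otherwise. A new ballot contained in the committee supports no unelected candidate and increases $n/k$. It therefore preserves EJR+, and the committee is kept.
\end{proof}

\section{Related Work}

Support monotonicity for approval ballots was formalized in~\cite{SF}, and Lackner and Skowron~\cite{LS} tabulate it, along with committee monotonicity, for the standard rules. Papasotiropoulos~\cite{rev} proves that Reverse SeqPAV has proportionality degree zero. We know of no earlier rule that combines the two monotonicity axioms with a constant-factor approximation of JR.

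Whether committee monotonicity alone is compatible with exact EJR is a well-known question~\cite{LS}, which Theorem~\ref{th:lower} does not address. Becker and Frank~\cite{BF} show that committee monotonicity conflicts with JR in the presence of Pareto optimality, and with EJR in the presence of weak Pareto optimality. Those results concern the exact axioms, whereas the loss in Theorem~\ref{th:lower} is unbounded.

Full SMWPI is related to the robustness to fully satisfied voters of Dong and Peters~\cite{DP}. Their axiom is stated for proportionality notions and concerns existing voters who shorten their ballots. Full SMWPI also follows from consistency, if a single voter with a non-empty ballot of size at most $k$ elects every committee that contains her ballot. Papasotiropoulos and Schierreich~\cite{PS} prove that finding a winner is hard for every consistent and neutral rule that satisfies JR. Theorem~\ref{th:pjr} shows that this barrier disappears when consistency is replaced by SMWPI.

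The contrast between PJR and EJR has a precedent in the online elections of Do, Hervouin, Lang and Skowron~\cite{online}. There candidates arrive one at a time and decisions are irrevocable; PJR is attainable, and the best factor for EJR is $H(k)$. Our condition (a) is a purchase at a fixed price of the kind that they use. In our setting the rule sees the whole election, and the irrevocability has to be derived from the axioms.

Several other ingredients of Guarded SAV have known origins. Eliminating candidates without reading the ballots of fully satisfied voters follows the idea of deferred-acceptance auctions~\cite{MS}. Keeping one solution for each of a geometric sequence of thresholds is a standard device in streaming algorithms~\cite{sieve}. Condition (c) combines the potential-based rounding of online set cover~\cite{alon} with a barrier function in the spirit of~\cite{BSS}. The quantity $\theta$ is the optimal maximin support~\cite{mms} for $k+1$ seats.

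\section{Conclusions and future work}

We have determined, up to constant factors, how proportional a rule can be if it satisfies committee monotonicity and full SMWPI. The loss is at most constant for PJR and exactly logarithmic for EJR, and a single anonymous polynomial-time rule attains both bounds. Each of the two axioms, taken alone, costs at most a factor of $2$ for EJR. The logarithmic loss is therefore caused by their combination.

Three questions remain open. The first is the best constant for PJR, and in particular whether it is $1$. The second concerns strong SMWPI: our positive results hold for it, but the proof of Theorem~\ref{th:lower} needs the full version, and we do not know whether the bound survives without it. The third is whether a rule as in Theorem~\ref{th:ejr} can be made anonymous.

\end{document}
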